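\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tp}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Nsc}{N_{\rm sc}}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\renewenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$}

\title{\LARGE\bf Scalar Communication for Linear-Quadratic Pursuit-Evasion Games: The Role of the Later Escape Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a linear-quadratic pursuit-evasion game with an $n$-dimensional state, in which the evader sees the state continuously and the pursuer has to query a remote sensor. Each query returns one noiseless linear function of the state. We ask how many such numbers a pursuer using pure strategies needs in order to keep the closed-loop value. For full-state messages, the answer is known to come from the first escape time of a Riccati equation. We continue that equation through its singularities and prove that its first $n$ escape times determine the number of scalars within a factor $O(\log n)$. We also prove that this order cannot be improved. The reason is that independent games can share their messages: $n$ stationary scalar games played together may need fewer numbers per unit time than they need separately. The supremum of the ratio is exactly $1+\frac12+\dots+\frac1n$.
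\end{abstract}

\section{Introduction}

Feedback strategies in pursuit-evasion games \cite{isaacs} presuppose a steady flow of information about the opponent. In linear-quadratic games most of this flow is unnecessary. Maity \cite{maity} considered a pursuer who obtains the state from a remote sensor on request, and showed that finitely many requests preserve the closed-loop value. Their least number $N_{\min}$ is found by solving a Riccati equation backward, placing a request where the solution escapes to infinity, and restarting the equation there.

Each of those messages contains all $n$ coordinates of the state. In this paper we count the \emph{numbers} that are transmitted, and we let the pursuer choose which linear combination of the coordinates each number reports. The least count $\Nsc$ for a pure strategy lies between $N_{\min}$ and $nN_{\min}$. We locate it by looking beyond the first escape. Let $N_j$ be the number of restarts when the Riccati equation is restarted only at its $j$-th escape time, so that $N_1=N_{\min}$. Whenever the closed-loop Riccati solution exists, we prove
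\begin{align}\label{eq:intro}
 \max_{j\le n}\, jN_j\;\le\;\Nsc\;\le\;\e\,(N_1+\dots+N_n),
\end{align}
where $\e=2.718\ldots$\,. The two sides differ by a factor of at most $\e H_n$, where $H_n=\sum_{j\le n}1/j$. Both sides are relevant. For any $n$ prescribed escape times there is a stationary game that needs asymptotically $\sum_jN_j$ numbers on long horizons, and there are others that come arbitrarily close, in ratio, to $\max_j jN_j$. All of these consist of $n$ independent scalar games, and in the second family the sensor simply reports the sum of the $n$ states. A strict saving from mixing independent coordinates occurs already in planar pursuit with simple motions.

The link between sampled information and conjugate points goes back at least to Ba\c{s}ar's work on sampled-data $H_\infty$ control \cite{basar}. Games in which the players select their sensing times were treated in \cite{maitybaras, huangzhu, aggarwal}. For $H_\infty$ performance, periodic sampling has been compared with irregular sampling in \cite{mirkin} and with event-triggered sampling in \cite{antunes}. In these works the cost is attached to the sampling instant, whatever the dimension of the message.

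The closest work on counting scalars is in networked control. Aspeel \emph{et al.} \cite{aspeel1} identify the number of scalar messages of a discrete-time linear controller with the rank of a causal matrix, and \cite{aspeel2} minimizes this rank under an $L_2$-gain constraint. The rank minimization is carried out by heuristics. We are not aware of an earlier schedule that is provably within a logarithmic factor of the optimum, or of a determination of how far the count can be from additive. We borrow several classical tools: the Morse index argument \cite{milnor}, Parrott's completion theorem \cite{parrott} as used in Arveson's distance problem \cite{arveson}, angular operators of indefinite forms \cite{bognar}, and rounding to geometric grids \cite{roundy, chrobak}.

Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:escape} introduces the later escape times. Section~\ref{sec:main} proves \eqref{eq:intro} and the results on independent games. Section~\ref{sec:conclusion} lists what remains open.

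\section{Problem Formulation}\label{sec:formulation}

As in \cite{maity}, the state $x(t)\in\R^n$ obeys
\begin{align}\label{eq:dyn}
 \dot x=Ax+Bu_p+Cu_e,\qquad x(t_0)=x_0,
\end{align}
with $x_0$ known to both players and with square-integrable inputs. The pursuer minimizes and the evader maximizes
\begin{align*}
 J=\int_{t_0}^{t_f}\!\!\big(\|x\|_Q^2+\|u_p\|_{R_p}^2-\|u_e\|_{R_e}^2\big)\d t+\|x(t_f)\|_{Q_f}^2,
\end{align*}
where $Q,Q_f\succeq0$ and $R_p,R_e\succ0$. Put $U=BR_p^{-1}B\T$, $W=CR_e^{-1}C\T$ and $T=t_f-t_0$.

\begin{assumption}\label{asm}
The solution of
\begin{align}\label{eq:riccati}
 \dot P+A\T P+PA+Q+P(W-U)P=0
\end{align}
with $P(t_f)=Q_f$ exists on $[t_0,t_f]$.
\end{assumption}

This assumption is in force throughout. It follows from the condition $W\prec U$ of \cite{maity}, which all the games we construct satisfy. The closed-loop value is $J^*=x_0\T P(t_0)x_0$.

A \emph{reading} is a pair $(t,c)\in[t_0,t_f)\times\R^n$. The sensor answers it, without noise or delay, with the number $c\T x(t)$.\footnote{Some restriction on the encoding is necessary, since an arbitrary real-valued function can encode a whole vector.} The pursuer makes finitely many readings $(t_k,c_k)$ with $t_1\le t_2\le\cdots$, so several may share an instant. Its strategies are pure: its control and its next reading are arbitrary functions of the answers received so far. The evader observes $x$ continuously.

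A strategy is \emph{lossless} if $J\le J^*$ against every evader input. Let $\Nsc$ be the least $m$ such that some lossless strategy makes at most $m$ readings in every play. We call a game \emph{stationary} if $P\equiv Q_f$. For such a game we define the \emph{rate}
\[
 \rho=\limsup_{T\to\infty}\Nsc/T .
\]

\section{Closed-Loop Value and Escape Times}\label{sec:escape}

We first rewrite the game as an estimation problem. Write the evader's input as $u_e=R_e^{-1}C\T Px+R_e^{-1/2}w$, and let $A_1=A+WP$. Then $x=\bar x+\xi$, where
\begin{align*}
 \dot{\bar x}&=A_1\bar x+Bu_p, & \bar x(t_0)&=x_0,\\
 \dot\xi&=A_1\xi+CR_e^{-1/2}w, & \xi(t_0)&=0 .
\end{align*}
The pursuer knows $\bar x$, so a reading tells it $c\T\xi(t)$. Define
\begin{align*}
 y&=Kw=R_p^{-1/2}B\T P\xi,\\
 \hat y&=-R_p^{1/2}u_p-R_p^{-1/2}B\T P\bar x .
\end{align*}
Choosing $u_p$ is equivalent to choosing $\hat y$. The usual completion of squares gives
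\begin{align}\label{eq:squares}
 J=J^*+\|Kw-\hat y\|^2-\|w\|^2,
\end{align}
with norms in $L^2[t_0,t_f]$. The operator $K$ is causal and has a bounded integral kernel, so it is compact.

Let $E_t$ denote multiplication by the indicator of $[t_0,t]$, and set
\begin{align*}
 q_t(w)=\|w\|^2-\|E_tKw\|^2 .
\end{align*}
These forms are nonincreasing in $t$. The index $\ind(q_t|V)$ is the largest dimension of a subspace of $V$ on which $q_t$ is negative definite. It is finite because $K$ is compact.

The Riccati equation that schedules the messages in \cite{maity} is
\begin{align*}
 \dot\Pi+A\T\Pi+\Pi A-Q-\Pi W\Pi=0,\quad \Pi(t)=-P(t),
\end{align*}
solved backward from a time $t$. Its solution is $\Pi=-YX^{-1}$, where
\begin{align}\label{eq:ham}
\begin{aligned}
 \dot X&=AX+WY, & X(t)&=I,\\
 \dot Y&=-QX-A\T Y,\quad & Y(t)&=P(t).
\end{aligned}
\end{align}
This formula continues $\Pi$ through its singularities. We call $r<t$ an \emph{escape time from $t$} if $X(r)$ is singular, and we always count it with multiplicity $\dim\ker X(r)$. Escape times are isolated, since $\det X$ is analytic and equals $1$ at $t$. Let $\nu(s,t)$ be the number of escape times from $t$ in the open interval $(s,t)$. The following is the Morse index theorem in the form we need, with no controllability hypothesis.

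\begin{lemma}\label{lem:morse}
For $t_0\le s<t\le t_f$, the index of $q_t$ on $\{w:E_sw=0\}$ equals $\nu(s,t)$. In particular, $\nu$ does not increase when the interval shrinks.
\end{lemma}

\begin{proof}
Let $\sigma_j(r)$ be the singular values of $K_r=E_tK(I-E_r)$. They are continuous and nonincreasing in $r$, and they vanish at $r=t$. The index in question is the number of $j$ with $\sigma_j(s)>1$.

We have $w=K_r^*K_rw$ exactly when $w$ is supported in $[r,t]$ and equals $R_e^{-1/2}C\T\lambda$ there, where
\begin{align*}
 \dot\xi&=A_1\xi+W\lambda, & \xi(r)&=0,\\
 \dot\lambda&=-A_1\T\lambda-PUP\xi, & \lambda(t)&=0 .
\end{align*}
By \eqref{eq:riccati}, these differential equations say that $(\xi,\lambda+P\xi)$ solves the system in \eqref{eq:ham}. The solutions are therefore parametrized by $\xi(t)\in\ker X(r)$, and $w=0$ if and only if $\xi(t)=0$. Hence exactly $\dim\ker X(r)$ of the $\sigma_j(r)$ equal $1$.

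Since escape times are isolated, each monotone function $\sigma_j$ takes the value $1$ at most once. Thus $\sigma_j(s)>1$ if and only if $\sigma_j$ takes the value $1$ in $(s,t)$.
\end{proof}

Fix $j\ge1$. Let $r_0=t_f$, and let $r_{i+1}$ be the $j$-th escape time from $r_i$, counted backward, as long as it exists and exceeds $t_0$. The recursion stops, because $\|E_tK(I-E_s)\|=O(t-s)$ bounds its steps from below. Define
\[
 \Sp_j=\{r_1,r_2,\ldots\},\qquad N_j=|\Sp_j| .
\]
The set $\Sp_1$ is the optimal full-state schedule of \cite[Theorem~2]{maity}. In a stationary game the escape times from $t$ are $t-h_1\ge t-h_2\ge\cdots$, with \emph{escape lengths} $h_j$ that do not depend on $t$. We put $h_j=\infty$ if there are fewer than $j$ of them. Then $N_j/T\to1/h_j$.

\begin{example}\label{ex}
Let $x\in\R^2$ be the relative position of two players with simple motions, $\dot x=u_p-u_e$. Take diagonal weights with $Q\succ0$ and $R_p\prec R_e$. Define $\omega_i>0$ and $\beta_i\in(0,\pi/2)$ by
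\[
 \omega_i^2=Q_{ii}/R_{e,ii},\qquad \cos^2\beta_i=R_{p,ii}/R_{e,ii}.
\]
The game is stationary for $Q_f=\mathrm{diag}(R_{e,ii}\,\omega_i\cot\beta_i)$. The matrix $X$ is diagonal, with $X_{ii}(t-\tau)=\sin(\beta_i-\omega_i\tau)/\sin\beta_i$. Axis $i$ thus first escapes after $\tau_i=\beta_i/\omega_i$.

Suppose $\tau_1<\tau_2$. Full-state messages use $2/\tau_1$ numbers per unit time. Serving each axis on its own optimal schedule uses $1/\tau_1+1/\tau_2$. Since neither the dynamics nor the payoff couples the axes, one might expect the latter rate to be optimal. \hfill$\triangle$
\end{example}

We now address three questions. (i) Which sequences of readings allow a lossless strategy? (ii) How many readings are needed? (iii) Can independent games be served more cheaply together than apart?

\section{Game under Scalar Communication}\label{sec:main}

\subsection{Existence of a Lossless Strategy}

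A \emph{schedule} is a fixed list of readings $(t_k,c_k)_{k=1}^m$. Put $t_{m+1}=t_f$ and
\[
 V_k=\{w:\ c_i\T\xi(t_i)=0\text{ for }1\le i\le k\}.
\]
This is the space of deviations that the first $k$ readings do not detect. We call the schedule \emph{feasible} if
\begin{align}\label{eq:feasible}
 q_{t_{k+1}}\ge0\ \text{ on } V_k,\qquad k=0,\ldots,m .
\end{align}

\begin{lemma}\label{lem:feasible}
Every feasible schedule is used by some lossless strategy. Conversely, if a strategy keeps $J$ bounded above, then the readings it makes against $w=0$ form a feasible schedule. Hence $\Nsc$ is the least length of a feasible schedule.
\end{lemma}

\begin{proof}
We use Parrott's theorem \cite{parrott} in the following form. Let $V'\subseteq V$ and $\mathcal Y$ be Hilbert spaces, and let $E$ be an orthogonal projection in $\mathcal Y$. Suppose that linear contractions $D':V'\to\mathcal Y$ and $D'':V\to E\mathcal Y$ satisfy $ED'=D''$ on $V'$. Then $D'$ extends to a contraction $D:V\to\mathcal Y$ with $ED=D''$.

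Given a feasible schedule, we construct contractions $D_k$ on $V_k$ with $E_{t_{k+1}}D_k=E_{t_{k+1}}K|_{V_k}$. Start with $D_m=K|_{V_m}$. To pass from $k$ to $k-1$, apply the theorem with $D'=D_k$, $E=E_{t_k}$ and $D''=E_{t_k}K|_{V_{k-1}}$, which is a contraction by \eqref{eq:feasible}.

Let $F=K-D_0$. Since $E_{t_{k+1}}F$ vanishes on $V_k$, the restriction of $Fw$ to $[t_k,t_{k+1})$ is a linear function of $c_i\T\xi(t_i)$, $i\le k$. The pursuer can therefore play $\hat y=Fw$. By \eqref{eq:squares}, $J-J^*=\|D_0w\|^2-\|w\|^2\le0$.

For the converse, take the readings made against $w=0$, and suppose that $q_{t_{k+1}}(v)<0$ for some $v\in V_k$. By induction on the readings, the deviation $w=\alpha v$ produces the same first $k$ answers for every $\alpha\in\R$. So $E_{t_{k+1}}\hat y$ does not depend on $\alpha$, and
\[
 J-J^*\ge\|E_{t_{k+1}}(\alpha Kv-\hat y)\|^2-\alpha^2\|v\|^2\to\infty
\]
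as $\alpha\to\infty$.
\end{proof}

In particular, a pure strategy limited to fewer than $\Nsc$ readings concedes an unbounded payoff.

\begin{corollary}\label{cor:necessary}
A feasible schedule has at least $\nu(s,t)$ readings in every interval $(s,t)\subseteq(t_0,t_f)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:morse}, $q_t$ is negative definite on a space of dimension $\nu(s,t)$ whose elements vanish before $s$. Readings at times $\le s$ do not detect these elements. With fewer than $\nu(s,t)$ readings in $(s,t)$, a nonzero element would lie in $V_k$, where $k$ is the number of readings before $t$. Since $q_{t_{k+1}}\le q_t$, this contradicts \eqref{eq:feasible}.
\end{proof}

\subsection{The Number of Readings}

The next lemma says that one reading can lower the index for any one future time, as long as that index exceeds the part due to deviations that have not yet begun.

\begin{lemma}\label{lem:one}
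Let $V$ be the space of deviations undetected by some readings at times $\le s$. Assume that $q_s\ge0$ on $V$, and let $s<t\le t_f$.

(a) On $V'=\{w\in V:\xi(s)=0\}$, the index of $q_t$ is at most $\nu(s,t)$.

(b) If $\ind(q_t|V)>\nu(s,t)$, then there is a reading $(s,c)$ that strictly lowers $\ind(q_t|V)$.
\end{lemma}

\begin{proof}
For $w\in V'$ let $w^-=E_sw$ and $w^+=w-w^-$. Then $w^-\in V$, the output $Kw^-$ vanishes after $s$, and $Kw^+$ vanishes before $s$. Hence
\[
 q_t(w)=q_s(w^-)+q_t(w^+)\ge q_t(w^+).
\]
So $w\mapsto w^+$ maps negative definite subspaces of $V'$ injectively onto negative definite subspaces. Part (a) follows from Lemma~\ref{lem:morse}.

For (b), write $q=q_t$, $j=\ind(q|V)$ and $j'=\ind(q|V')<j$. Choose a negative definite $L'\subseteq V'$ of dimension $j'$. Let $Z$ and $Z'$ be its $q$-orthogonal complements in $V$ and $V'$. Then $q\ge0$ on $Z'$. There is also a $q$-orthogonal decomposition $Z=Z_+\oplus Z_-$, with $q\ge0$ on $Z_+$ and with $Z_-$ negative definite of dimension $j-j'$.

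Every $z_++z_-\in Z'$ satisfies $-q(z_-)\le q(z_+)$. Thus $Z'$ is the graph of a contraction from a subspace of $(Z_+,q)$ into $(Z_-,-q)$. This contraction extends to all of $Z_+$: factor out the null vectors, complete, and compose with the orthogonal projection onto the closure of the domain. Let $\Gamma$ be the graph of the extension. Then $q\ge0$ on $\Gamma$, so $L'\oplus\Gamma$ has index $j'$. It contains $V'$ and has codimension $j-j'$ in $V$.

Any hyperplane of $V$ containing $L'\oplus\Gamma$ has index at most $j'+(j-j'-1)=j-1$. Since it contains $V'$, it has the form $\{w\in V:c\T\xi(s)=0\}$.
\end{proof}

Different future times may call for different vectors $c$. However, the index is monotone in $t$, so a bound obtained for a distant time also holds for all nearer times. This suggests working with $n$ horizons at once. Call a finite set $\Tp\subset(t_0,t_f)$ \emph{$j$-admissible} if $\nu(s,t)\le j-1$ for all consecutive points $s<t$ of $\Tp\cup\{t_0,t_f\}$. The set $\Sp_j$ is $j$-admissible, and by Lemma~\ref{lem:morse} so is every finite superset.

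\begin{theorem}\label{thm:nested}
Let $\Tp_1\supseteq\Tp_2\supseteq\dots\supseteq\Tp_n$, where each $\Tp_j$ is $j$-admissible. Then there is a feasible schedule with at most $|\Tp_1|+\dots+|\Tp_n|$ readings, all made at times in $\Tp_1$.
\end{theorem}

\begin{proof}
For a time $s$, let $s_j$ be the first point of $\Tp_j\cup\{t_f\}$ after $s$. By nesting, $s_1\le\dots\le s_n$. We visit the points $s\in\{t_0\}\cup\Tp_1$ in increasing order, and write $V$ for the deviations undetected by the readings chosen so far. On leaving $s$, we require
\begin{align}\label{eq:invariant}
 \ind(q_{s_j}|V)\le j-1,\qquad j=1,\ldots,n .
\end{align}
At $s=t_0$ this holds without readings, by admissibility and Lemma~\ref{lem:morse}.

Let $s\in\Tp_1$, and let $l$ be the largest $j$ with $s\in\Tp_j$. From \eqref{eq:invariant} at the previous point we have $q_s\ge0$ on $V$. We also have \eqref{eq:invariant} for $j>l$, because those $s_j$ have not changed. Further readings only shrink $V$, so they preserve these facts.

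If $l=n$, read all $n$ coordinates. Lemma~\ref{lem:one}(a) then gives \eqref{eq:invariant}.

If $l<n$, treat $j=l,l-1,\ldots,1$ in this order. When $j$ is reached,
\[
 \ind(q_{s_j}|V)\le\ind(q_{s_{j+1}}|V)\le j .
\]
If the left side equals $j$, it exceeds $\nu(s,s_j)$, and Lemma~\ref{lem:one}(b) lowers it with one reading.

In either case at most $l$ readings are made at $s$, which gives the total. Condition \eqref{eq:invariant} with $j=1$ implies \eqref{eq:feasible}.
\end{proof}

The sets $\Sp_j$ need not be nested, but they can be replaced by nested sets at the cost of a constant factor.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm},
\begin{align}\label{eq:main}
 \max_{j\le n}jN_j\le\Nsc\le\e\sum_{j=1}^nN_j\le\e H_n\max_{j\le n}jN_j .
\end{align}
If the game is stationary, then
\begin{align}\label{eq:rate}
 \max_{j\le n}\frac{j}{h_j}\le\rho\le\frac1{\ln2}\sum_{j=1}^n\frac1{h_j}.
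\end{align}
\end{theorem}

\begin{proof}
Let $r_i$ be the points that define $\Sp_j$. For every $s\in[t_0,r_{i+1})$ we have $\nu(s,r_i)\ge j$. Apply Corollary~\ref{cor:necessary} and let $s$ increase to $r_{i+1}$. A feasible schedule thus has at least $j$ readings in each of the $N_j$ disjoint intervals $[r_{i+1},r_i)$. This proves both lower bounds.

For the upper bound in \eqref{eq:main}, fix $u\in[0,1)$ and put $\theta_k=\e^{k+u}$ for $k\in\mathbb Z$. Define
\[
 \Tp_j=\bigcup\big\{\Sp_{\lceil\theta_k\rceil}:\ j/\e<\theta_k\le n\big\}.
\]
These sets are nested. Some $\theta_k$ lies in $(j/\e,j]$, so $\Tp_j$ is $j$-admissible. The term with index $k$ occurs for fewer than $\e\theta_k$ values of $j$. Theorem~\ref{thm:nested} therefore gives
\[
 \Nsc\le\e\sum_{k:\,\theta_k\le n}\theta_kN_{\lceil\theta_k\rceil}.
\]
The average of the right side over $u$ is $\e\int_0^nN_{\lceil\theta\rceil}\d\theta=\e\sum_jN_j$. The last inequality in \eqref{eq:main} follows by writing $N_j=(jN_j)/j$.

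In the stationary case, let $\ell_j$ be the largest number of the form $2^{k+u}$, $k\in\mathbb Z$, that does not exceed $h_j$. Take $\Tp_j=(t_0+\ell_j\mathbb Z)\cap(t_0,t_f)$, with $\ell_j=\infty$ and $\Tp_j=\emptyset$ if $h_j=\infty$. These sets are nested and admissible, so $\rho\le\sum_j1/\ell_j$. For uniform $u$ and finite $h_j$, the quantity $\log_2(h_j/\ell_j)$ is uniform on $[0,1)$. The average of $1/\ell_j$ is thus $1/(h_j\ln2)$.
\end{proof}

\begin{remark}\label{rem:chain}
If each finite $h_{j+1}$, $j<n$, is an integer multiple of $h_j$, we may take $\ell_j=h_j$. The factor $1/\ln2$ in \eqref{eq:rate} then disappears.
\end{remark}

\begin{corollary}\label{cor:one}
If $N_{\min}=1$, then $\Nsc=\nu(t_0,t_f)$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:necessary} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:nested} with $\Tp_j=\Sp_1$ for $j\le\nu(t_0,t_f)$ and $\Tp_j=\emptyset$ otherwise.
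\end{proof}

For instance, in \cite[Example~1]{maity} we have $n=4$ and $N_{\min}=1$. The only escape time from $t_f=1$ is $\frac12$, with multiplicity two, so exactly two numbers are needed.

\subsection{Independent Games}

The \emph{product} of several games has block-diagonal data, so their dynamics are independent and their payoffs add. We use products to show that the gap in Theorem~\ref{thm:main} is unavoidable.

For $h>0$ and $b>0$ let
\[
 a=b\coth(bh),\qquad \kappa=b/\sinh(bh),
\]
and for $b=0$ let $a=\kappa=1/h$. With $p=\kappa^2/(2a)$, define the scalar game $\mathcal G(h,b)$ by
\begin{gather*}
 A=a-p,\qquad B=C=R_e=1,\\
 R_p=p^2/\kappa^2,\qquad Q=p^2,\qquad Q_f=p .
\end{gather*}
Then $P\equiv p$ solves \eqref{eq:riccati}, and $U\ge4>W$. The operator $K$ is given by
\[
 \dot\xi=a\xi+w,\qquad y=\kappa\xi .
\]
Solving \eqref{eq:ham} gives $X(t-\tau)=\sinh(b(h-\tau))/\sinh(bh)$, or $1-\tau/h$ if $b=0$. So $h$ is the only escape length, whatever the value of $b$.

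\begin{theorem}\label{thm:sharp}
Let $0<h_1\le\dots\le h_n<\infty$. Consider the product of the games $\mathcal G(h_j,b_j)$, whose escape lengths are exactly $h_1,\ldots,h_n$.

(a) If all $b_j=0$, then $\rho=\sum_j1/h_j$.

(b) For every $0<\delta<\min_jh_j/j$ there are $b_1,\ldots,b_n>0$ for which reading $x_1+\dots+x_n$ every $\delta$ time units is feasible on every horizon. Consequently, the infimum of $\rho$ over the $b_j$ is $\max_jj/h_j$.
\end{theorem}

\begin{proof}
Take $t_0=0$.

(a) Serving the games separately gives $\rho\le\sum_j1/h_j$. For the converse, use $v=\dot\xi$ as the free variable in place of $w$. Let $\Omega=\mathrm{diag}(1/h_j)$ and $L_tv=\Omega^{1/2}\int_0^tv$. Since $w=v-\Omega\xi$ and $y=\Omega\xi$,
\[
 \int_0^t\big(|w|^2-|y|^2\big)=\int_0^t|v|^2-|L_tv|^2 .
\]
The $k$-th reading is the inner product of $v$ with $\psi_k=c_k\mathbf 1_{[0,t_k]}$. Take a feasible schedule of length $m$, and apply \eqref{eq:feasible} to $E_{t_{k+1}}w$. This yields
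\begin{align}\label{eq:Lt}
 |L_{t_{k+1}}v|\le\|v\|\quad\text{whenever } v\perp\psi_1,\ldots,\psi_k .
\end{align}
Orthonormalize $\psi_1,\ldots,\psi_m$ in order, obtaining $\phi_1,\ldots,\phi_m$, with $\phi_k=0$ if $\psi_k$ depends on its predecessors. Each $\phi_k$ is supported in $[0,t_k]$ and is orthogonal to $\psi_1,\ldots,\psi_{k-1}$. By \eqref{eq:Lt}, $|L_T\phi_k|=|L_{t_k}\phi_k|\le1$. On the orthogonal complement of all the $\phi_k$, the map $L_T$ is a contraction of rank at most $n$. Computing its Hilbert--Schmidt norm, we find
\[
 T\sum_{j}\frac1{h_j}=\|L_T\|_{\rm HS}^2\le m+n .
\]

(b) Since $q_t$ is nonincreasing in $t$, we may enlarge $T$ to a multiple of $\delta$. Extend $w$ and $\xi$ by zero to negative times. Put $\mu_j=\e^{-a_j\delta}$. We will choose the parameters so that
\begin{align}\label{eq:sep}
 \mu_j\le\mu_{j+1}/2,\qquad j<n .
\end{align}
Let $w\in V_k$, and let $d_k$ be its $L^2$ norm on $[(k-n+1)\delta,(k+1)\delta]$. For $0\le i<n$ and $s=(k-i)\delta$,
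\[
 \xi_j(s)=\mu_j^i\,\xi_j(k\delta)-\int_s^{k\delta}\e^{-a_j(r-s)}w_j(r)\,\d r .
\]
The sum of the left sides over $j$ is zero. By the Cauchy--Schwarz inequality,
\[
 \Big|\sum_j\mu_j^i\,\xi_j(k\delta)\Big|\le n\sqrt\delta\,d_k,\qquad 0\le i<n .
\]

To isolate coordinate $j$, combine these $n$ sums with the coefficients of the polynomial $\prod_{l\ne j}(\mu-\mu_l)$. The absolute values of its coefficients add up to at most $2^{n-1}$. By \eqref{eq:sep}, its modulus at $\mu_j$ is at least $2^{1-n}\mu_j^{j-1}\prod_{l>j}\mu_l$. Therefore
\[
 |\xi_j(k\delta)|\le4^{n-1}n\sqrt\delta\,d_k\;\mu_j^{1-j}\prod_{l>j}\mu_l^{-1}.
\]
On $[k\delta,(k+1)\delta]$ we have $|\xi_j|\le\mu_j^{-1}(|\xi_j(k\delta)|+\sqrt\delta\,d_k)$. Hence $|y_j|\le\epsilon_jd_k$ on that interval, where
\[
 \epsilon_j=4^nn\sqrt\delta\;\kappa_j\,\e^{j\delta a_j}\prod_{l>j}\e^{\delta a_l}.
\]

As $b_j\to\infty$, we have $a_j-b_j\to0$ and $\kappa_j\sim2b_j\e^{-b_jh_j}$. Since $j\delta<h_j$, it follows that $\epsilon_j\to0$ when $b_{j+1},\ldots,b_n$ are held fixed. Choose $b_n,b_{n-1},\ldots,b_1$ in this order, each so large that \eqref{eq:sep} holds and $\epsilon_j^2\le1/(n^2\delta)$.

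Because $V_k\subseteq V_i$ for $i\le k$, the bound on $y$ applies on every interval up to $(k+1)\delta$. Also $\sum_id_i^2\le n\|w\|^2$. Thus
\[
 \|E_{(k+1)\delta}\,y\|^2\le\delta\sum_j\epsilon_j^2\sum_{i=0}^kd_i^2\le\|w\|^2,
\]
which is \eqref{eq:feasible}. The last assertion of (b) follows from \eqref{eq:rate}.
\end{proof}

The estimate in (b) has a simple meaning. The coordinates grow at very different rates, so successive sums separate them, and coordinate $j$ is recovered in effect $j-1$ periods late. That information is $j$ periods old when the next reading arrives, which the $j$-th game tolerates if $j\delta<h_j$.

\begin{corollary}\label{cor:harmonic}
Let $n$ stationary scalar games have rates $\rho_1,\ldots,\rho_n$. The rate of their product satisfies
\[
 \frac{\rho_1+\dots+\rho_n}{H_n}\le\rho\le\rho_1+\dots+\rho_n ,
\]
and for every $n$ neither constant can be improved.
\end{corollary}

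\begin{proof}
Separate service gives the upper bound. Order the first escape lengths of the factors as $\tau_1\le\dots\le\tau_n$. By \eqref{eq:rate} and Remark~\ref{rem:chain} in dimension one, $\rho_j=1/\tau_j$. The product has $h_j\le\tau_j$, so \eqref{eq:rate} gives $\rho_j\le\rho/j$. Summing over $j$ proves the lower bound. Sharpness follows from Theorem~\ref{thm:sharp} with $h_j=j$.
\end{proof}

With $h_j=j$, Theorem~\ref{thm:sharp} gives games with identical escape times whose rates are $H_n$ and arbitrarily close to $1$. Upper and lower bounds on $\rho$ that use only $n$ and the escape times must therefore differ by a factor of at least $H_n$ in the worst case. The bounds \eqref{eq:rate} differ by at most $H_n/\ln2$. For comparison, full-state messages use $n$ numbers per unit time in these games.

\subsection{Example~\ref{ex} Revisited}

The games in Theorem~\ref{thm:sharp}(b) are strongly unstable. We now show that instability is not needed for a strict saving. In Example~\ref{ex},
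\begin{align}\label{eq:strict}
 \tau_1<\tau_2,\quad \beta_1<\beta_2\quad\Longrightarrow\quad\rho<\frac1{\tau_1}+\frac1{\tau_2}.
\end{align}
The hypothesis says that the players are more evenly matched on the axis that needs more frequent attention.

Let $a_i=\omega_i\cot\beta_i$ and $\kappa_i=\omega_i/\sin\beta_i$. In the coordinates $\eta_i=(\kappa_iR_{e,ii})^{1/2}\xi_i$,
\[
 w_i^2-y_i^2=\kappa_i^{-1}\big(\dot\eta_i^2-\omega_i^2\eta_i^2-2a_i\eta_i\dot\eta_i\big).
\]
For $0<\delta<\tau_1$ define the positive numbers
\[
 f_i=\frac{\sin(\beta_i-\omega_i\delta)}{\sin\beta_i},\qquad g_i=\frac{\sin(\omega_i\delta)}{\sin\beta_i}.
\]
Suppose $\eta_i$ moves from $z$ to $z'$ over an interval of length $\delta$. Since $\omega_i\delta<\pi$, the integral of $w_i^2-y_i^2$ is minimized by the solution of $\ddot\eta_i=-\omega_i^2\eta_i$ with these end values. Evaluating it gives
\begin{align}\label{eq:action}
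 \int(w_i^2-y_i^2)\ge\frac{(f_iz'-z)^2}{f_ig_i}-\frac{g_i}{f_i}z^2 .
\end{align}

Take $t_0=0$ and, as before, let $T$ be a multiple of $\delta$. At time $k\delta$, read $\sqrt{f_2}\,\eta_1-(-1)^k\sqrt{f_1}\,\eta_2$. An undetected deviation then has
\[
 \eta(k\delta)=\zeta_k\big(\sqrt{f_1},\,(-1)^k\sqrt{f_2}\big),\qquad \zeta_0=0 .
\]
Put $f=f_1+f_2$ and $g=g_1+g_2$. By \eqref{eq:action} and the Cauchy--Schwarz inequality, a period with both end values of this form contributes to $\int(|w|^2-|y|^2)$ at least
\begin{align*}
 &\frac{(f_1\zeta_{k+1}-\zeta_k)^2}{g_1}+\frac{(f_2\zeta_{k+1}+\zeta_k)^2}{g_2}-g\zeta_k^2\\
 &\qquad\ge\frac{f^2}{g}\zeta_{k+1}^2-g\zeta_k^2 .
\end{align*}
A last period, starting at $k\delta$ and with a free end value, contributes at least $-g\zeta_k^2$. If $f\ge g$, these bounds add up to a nonnegative number, and the schedule is feasible.

It remains to examine
\[
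 f-g=\sum_{i=1}^2\frac{\sin(\beta_i/2-\omega_i\delta)}{\sin(\beta_i/2)} .
\]
At $\delta_0=(1/\tau_1+1/\tau_2)^{-1}$, this equals
\[
 \frac{\sin(u\beta_2/2)}{\sin(\beta_2/2)}-\frac{\sin(u\beta_1/2)}{\sin(\beta_1/2)},\qquad u=\frac{\tau_2-\tau_1}{\tau_2+\tau_1}\in(0,1).
\]
The function $\sin(u\theta)/\sin\theta$ is strictly increasing on $(0,\pi)$, because $\theta\cot\theta$ is strictly decreasing. So $f>g$ at $\delta_0$, and hence at some $\delta\in(\delta_0,\tau_1)$. This proves \eqref{eq:strict}.

\section{Conclusion and Discussions}\label{sec:conclusion}

We counted the linear readings that a pursuer with pure strategies needs in order to keep the closed-loop value. The first $n$ escape times of the Riccati equation of \cite{maity} determine this count within a factor of order $\log n$, and in general no more closely. For $n$ independent stationary scalar games, sharing the readings can lower the total rate by a factor arbitrarily close to $H_n$, and never by more.

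We do not know the best constants in the upper bounds of Theorem~\ref{thm:main}. The factors $\e$ and $1/\ln2$ come only from nesting the horizons, and Theorem~\ref{thm:sharp}(a) shows that they cannot be lowered below $1$. An exact formula for the rate must involve more than the escape times. It is open even for Example~\ref{ex}, where we have not shown that the alternating schedule is optimal.

Our lower bounds use the evader's ability to predict which combinations will be read, so they do not cover randomized readings judged by the expected payoff. The construction in Theorem~\ref{thm:sharp}(b) also relies on exact answers. How much of its saving survives quantization or noise remains to be determined.

\end{document}
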